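# Estimating the cost of repairing an infeasible network from polylogarithmically many bounds

Claude

*Autonomous unpublished manuscript*

**Keywords:** Network flows; The feasibility problem; Least infeasible flows; Sublinear algorithms

**Abstract**

Maximum flow algorithms diagnose an infeasible network by reading all its lower and upper bounds. We show that, when the underlying graph is known in advance, the cost of repair can be estimated from very few of them. Let the graph have $n$ nodes and $m$ arcs, and let the bounds lie in $[-U,U]$. For every graph, a randomized nonadaptive algorithm reads $(\varepsilon^{-1}\log n)^{O(1/\sqrt\varepsilon)}$ arcs and estimates the least-squares cost of repair within $\varepsilon mU^2$. It also defines a flow that satisfies conservation exactly, attains this cost within the same error, and depends on polylogarithmically many bounds at an average arc. With $(\varepsilon^{-1}\log n)^{O(1/\varepsilon)}$ reads, it distinguishes feasible networks from those whose bounds need a total change of at least $\varepsilon mU$. The exponent must grow with the accuracy: for fixed small $\varepsilon$, each of these two tasks requires $(\log n)^{\Omega(\log(1/\varepsilon))}$ reads on some graphs, even with adaptivity. In contrast, a nonadaptive estimate of the least total change, within a small constant times $mU$, can require $m^{\Omega(1/\log\log m)}$ reads.

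## 1. Introduction

Let $G=(N,A)$ be a directed graph with $n\ge2$ nodes and $m$ arcs. Parallel arcs are allowed and loops are not. Each arc $e$ has a lower bound $l_e$ and an upper bound $u_e$. The *feasibility problem* asks for a vector $x$ such that

$$\sum_{e\text{ enters }i}x_e-\sum_{e\text{ leaves }i}x_e=0\quad(i\in N),\tag{1}$$

$$l_e\le x_e\le u_e\quad(e\in A).\tag{2}$$

A vector satisfying (1) is a *circulation*. Every circulation $x$ describes a repair of the network, in which one bound of each arc $e$ is moved by the *violation*

$$\nu_e(x_e)=\max\{l_e-x_e,\;x_e-u_e,\;0\}.$$

Given prices $w_e>0$ with $\sum_e w_e=1$, the *linear cost* and the *least-squares cost* of this repair are

$$C_1(x)=\sum_e w_e\nu_e(x_e),\qquad C_2(x)=\sum_e w_e\nu_e(x_e)^2.$$

We denote their minima over all circulations by $\mathrm{OPT}_1$ and $\mathrm{OPT}_2$.

Hoffman [2] characterized feasibility by cuts, and McCormick [3] showed how to compute least infeasible flows for many measures of violation. Ghiyasvand [1] gave a scaling algorithm for integer bounds that runs in $O(mn\log(nU))$ time, where $U$ is the largest bound. He proposed the violations of its last flow as an estimate of the cost of repair. For polynomially bounded integer data, feasibility and the optimal linear repair can now be computed in almost-linear time [4], and in near-linear expected time by the preprint [5]. Little room remains for algorithms that read the whole input.

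In this paper, we ask how much of the input such an estimate needs. The graph, the prices and numbers $U_e>0$ satisfying $-U_e\le l_e\le u_e\le U_e$ are known. The bounds are unknown, and *reading* an arc reveals both of its bounds. An algorithm is *nonadaptive* if it chooses all the arcs before reading any. Put $U=(\sum_e w_eU_e^2)^{1/2}$. The zero circulation shows that $\mathrm{OPT}_1\le U$ and $\mathrm{OPT}_2\le U^2$. The *uniform case* is $w_e=1/m$ and $U_e=U$, as in [1].

Our results are the following.

- For every graph, $\mathrm{OPT}_2$ can be estimated within $\varepsilon U^2$ from $(\varepsilon^{-1}\log n)^{O(1/\sqrt\varepsilon)}$ nonadaptive reads. A circulation of nearly this cost can be evaluated on an average arc with as few reads (Theorem 6(a)).
- For the linear cost, we obtain a repair and an estimate of its cost in the same way. Up to $\varepsilon U$, the repair is as cheap as any whose flow has root mean square $O(U)$ (Theorem 6(b)). In particular, feasibility can be tested with polylogarithmically many reads for each fixed $\varepsilon$ (Corollary 7).
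- No bound of the form $f(\varepsilon)(\log n)^c$ with an absolute constant $c$ is possible, even for adaptive algorithms (Theorem 10).
- For nonadaptive algorithms, the restriction on the flow in the second result cannot be dropped (Theorem 11).

An additive error is unavoidable. A path with bounds $[0,1]$ becomes infeasible when one lower bound is raised to 1, and detecting this takes $\Omega(m)$ reads. Knowledge of the graph is also needed. With $l=u=1$, a directed cycle and a directed path differ in one endpoint of one arc, but their repair costs are 0 and 1.

The closest earlier work is that of Fischer et al. [6], who test whether an orientation of a known graph is Eulerian. They give a sublinear but polynomial bound for general graphs, and a nonconstant lower bound. There every arc has a prescribed flow and a repair reverses arcs, so their problem differs from ours. Csóka [7] estimates a maximum flow with many sources and sinks in constant time when degrees and capacities are bounded. The path and cycle above show that inspecting small neighborhoods cannot estimate the cost of repair. Andoni, Krauthgamer and Pogrow [8] solve well-conditioned Laplacian systems in sublinear time. Our way of measuring distance is that of $L_p$-testing [9]. We know of no earlier polylogarithmic bound for the feasibility problem in general graphs.

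Our starting point is the method of Lee, Rao and Srivastava [10], which combines Nesterov's iteration [11] with electrical projections. Errors in that iteration are handled in the manner of [12]. Each projection may depend on every arc. We use the localization theorem of Schild, Rao and Srivastava [13] to replace it by a random matrix with polylogarithmically many entries in each row. Exact conservation is restored by sampling paths, an idea also used for routing in [14]. The first lower bound uses a recursion similar to that of Zhan, Kimmel and Hassidim [15], and a simulation argument in the style of [16]. The second adapts a construction from monotonicity testing [17].

Section 1.1 gives applications. Section 2 reviews the electrical flow procedure. Section 3 presents the framework of the algorithm, and Section 4 implements its phases with few reads. Section 5 gives the examples that prove the lower bounds. Section 6 concludes.

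### 1.1. Applications of the estimation problem

(a) *Distribution systems.* As in [1], supplies and demands can be written as arcs with equal bounds at an extra node. Thus they may be among the unknown data.

(b) *Monitoring a fixed network.* Suppose that the bounds take $T$ different values over time, independently of the random choices of the algorithm. The median of $O(\log(2T))$ independent estimates of $\mathrm{OPT}_2$ is then accurate at all these times with probability at least $9/10$. One small set of arcs, chosen at the outset, is all that has to be observed.

## 2. The electrical flow procedure

On $\mathbb R^A$ we use the inner product $\langle x,y\rangle=\sum_e w_ex_ey_e$ and its norm. Let $P$ be the orthogonal projection onto the circulations, and let $\Pi=I-P$. We write $(\Pi y)_a=\sum_e\Pi_{ae}y_e$. Since $\Pi$ is self-adjoint,

$$w_a\Pi_{ae}=w_e\Pi_{ea}.\tag{3}$$

Column $e$ of $\Pi$ is the unit flow of least norm from the tail of $e$ to its head, where arcs may be used in either direction. This is the electrical flow for resistances $w$. It contains no cycle, since canceling one would reduce the norm. By flow decomposition, it is the mean of the signed incidence vector of a random simple path between the ends of $e$. This path uses arc $a$ with probability $|\Pi_{ae}|$. We call it an *electrical path* of $e$.

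Let $|\Pi|$ be the matrix with entries $|\Pi_{ae}|$.

**Theorem 1** ([13]). *There is a number $\kappa=O(\log^2 n)$, with $\kappa\ge1$, such that for every graph on $n$ nodes, all positive $w$ and all $y$,*

$$\big\|\,|\Pi|\,y\,\big\|\le\kappa\|y\|.\qquad\square$$

In [13] this is stated as a bound on the spectral norm of the symmetric matrix with entries $\sqrt{w_a/w_e}\,|\Pi_{ae}|$. Parallel arcs cause no difficulty, since merging them and adding their conductances preserves this norm.

## 3. The estimation algorithm

We scale the data so that $U=1$ and treat both costs together. Call functions $f_e:\mathbb R\to[0,\infty)$ *admissible* if they are convex, their derivatives are 1-Lipschitz, and $f_e(0)\le U_e^2/2$. Reading $e$ reveals $f_e$. Put

$$f(x)=\sum_e w_ef_e(x_e),\qquad \rho(x)=\sqrt{2f(x)}.$$

In our inner product, $\nabla f(x)$ has coordinates $f_e'(x_e)$.

For every real $\xi$ we have $0\le f_e(\xi-f_e'(\xi))\le f_e(\xi)-f_e'(\xi)^2/2$. Hence $\sqrt{2f_e}$ is 1-Lipschitz, and

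$$|f_e'(\xi)|\le\sqrt{2f_e(\xi)}\le U_e+|\xi|.\tag{4}$$

It follows that $\rho$ is 1-Lipschitz, $\rho(0)\le1$, and $\|\nabla f(x)\|\le1+\|x\|$.

The algorithm has $k\ge2$ phases. Define

$$\alpha_t=\frac t2,\qquad \tau_t=\alpha_1+\dots+\alpha_t=\frac{t(t+1)}4,\qquad \zeta=\frac1{100k^2}.$$

For a random vector $y$, write $\|y\|_*=(\mathbb E\|y\|^2)^{1/2}$, and likewise for a random number. The phases use independent random linear maps $P_1,\dots,P_k$ such that

$$\|P_ty-Py\|_*\le\frac{\zeta}{2k^5}\,\|y\|\quad\text{for every fixed }y.\tag{5}$$

These maps are constructed in Section 4. The framework is shown in Fig. 1.

```
The estimation algorithm:
Begin
  X_0 := 0;  Z_0 := 0;
  For t = 1, ..., k do
  Begin
    Y_t := (τ_{t-1} X_{t-1} + α_t Z_{t-1}) / τ_t;
    g_t := ∇f(P_t Y_t);
    Z_t := Z_{t-1} - α_t g_t;
    X_t := (τ_{t-1} X_{t-1} + α_t Z_t) / τ_t;
  End;
  Produce a circulation and an estimate from X_k;
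End.
```

**Fig. 1.** The framework. A coordinate is evaluated only when it is needed.

**Lemma 2.** *If (5) holds, then $\|X_k\|_*\le2k^3$. Moreover, there is a random number $D\ge 0$ with $\|D\|_*\le\zeta$ such that, for every circulation $x^*$,*

$$\rho(PX_k)\le\Big(\rho(x^*)^2+\frac{4\|x^*\|^2}{k^2}\Big)^{1/2}+D.$$

**Proof.** Let $x_t,y_t,z_t$ be the exact projections $PX_t,PY_t,PZ_t$. Put $d_t=\|P_tY_t-y_t\|$ and $D_t=\sum_{i\le t}i\,d_i$. Then $\|g_t-\nabla f(y_t)\|\le d_t$.

We have $x_t-y_t=(\alpha_t/\tau_t)(z_t-z_{t-1})$ and $\alpha_t^2\le\tau_t$. Since $\nabla f$ is 1-Lipschitz,

$$\tau_tf(x_t)\le\tau_t\big(f(y_t)+\langle\nabla f(y_t),x_t-y_t\rangle\big)+\tfrac12\|z_t-z_{t-1}\|^2.$$

Substitute $\tau_tx_t=\tau_{t-1}x_{t-1}+\alpha_tx^*+\alpha_t(z_t-x^*)$. Convexity gives

$$\tau_tf(x_t)\le\tau_{t-1}f(x_{t-1})+\alpha_tf(x^*)+\alpha_t\langle\nabla f(y_t),z_t-x^*\rangle+\tfrac12\|z_t-z_{t-1}\|^2.\tag{6}$$

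The vector $z_t-x^*$ is a circulation, and $\alpha_tPg_t=z_{t-1}-z_t$. Therefore

$$2\alpha_t\langle g_t,z_t-x^*\rangle=\|z_{t-1}-x^*\|^2-\|z_t-x^*\|^2-\|z_t-z_{t-1}\|^2.\tag{7}$$

Define $\psi_t\ge0$ by

$$\psi_t^2=2\tau_tf(x_t)+2(\tau_k-\tau_t)f(x^*)+\|z_t-x^*\|^2.$$

Since $f\ge0$, we have $\|z_t-x^*\|\le\psi_t$. By (6) and (7), $\psi_t^2\le\psi_{t-1}^2+t\,d_t\psi_t$. Thus $\psi_t\le\psi_{t-1}+t\,d_t$, and

$$\psi_t\le\big(\tau_k\rho(x^*)^2+\|x^*\|^2\big)^{1/2}+D_t.\tag{8}$$

Take $t=k$ and divide by $\sqrt{\tau_k}$. As $\tau_k\ge\max\{1,k^2/4\}$, we obtain the stated inequality with $D=D_k$.

It remains to bound the errors. With $x^*=0$, inequality (8) gives $\|z_t\|\le k+D_t$. We show by induction that $\|d_t\|_*\le\zeta/k^2$.

Suppose this holds before phase $t$, and let $i<t$. Then $\|D_i\|_*\le\zeta$ and $\|z_i\|_*\le k+1$. The vector $y_i$ is a fixed convex combination of $z_0,\dots,z_{i-1}$, so

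$$\|g_i\|_*\le1+\|y_i\|_*+\|d_i\|_*\le k+3\le4k.$$

Hence $\|Z_i\|_*\le4k\tau_k\le2k^3$. Since $Y_t$ is a fixed convex combination of these $Z_i$, we get $\|Y_t\|_*\le2k^3$. The map $P_t$ is independent of $Y_t$, so (5) completes the induction.

The same bounds now hold for $i=k$. They give $\|D_k\|_*\le\zeta$ and $\|X_k\|_*\le2k^3$. □

## 4. Producing a circulation and an estimate using few arcs

A row of $|\Pi|$ can have a large sum, and a few arcs can account for much of the least-squares cost. We therefore sample according to a vector that measures the importance of each arc. Let $\bar U=(U_e)_{e\in A}$ and

$$v=\sum_{j\ge0}\Big(\frac{|\Pi|}{2\kappa}\Big)^j\bar U.$$

The series converges by Theorem 1, and

$$v\ge\bar U,\qquad\|v\|\le2,\qquad|\Pi|v\le2\kappa v.\tag{9}$$

Inequalities and absolute values of vectors are coordinatewise. The vector $v$ does not depend on the unknown bounds.

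**Lemma 3.** *For every integer $s\ge1$, there is a random matrix $\widehat P$ with at most $s+1$ nonzero entries in each row such that*

*(a) $\|\widehat Py-Py\|_*\le(2\kappa/\sqrt s)\|y\|$ for every fixed $y$;*

*(b) if $|y|\le cv$, then $|\widehat Py|\le3\kappa cv$ for every outcome.*

**Proof.** A trial for row $a$ selects arc $e$ with probability $|\Pi_{ae}|v_e/(2\kappa v_a)$, and then has the value

$$\operatorname{sign}(\Pi_{ae})\,2\kappa v_a\,y_e/v_e.$$

By (9), the probabilities sum to at most 1. With the remaining probability, the value is zero. The mean of a trial is $(\Pi y)_a$. Let $(\widehat Py)_a$ be $y_a$ minus the average of $s$ independent trials. The sparsity and (b) follow at once.

The second moment of a trial is $2\kappa v_a\sum_e|\Pi_{ae}|y_e^2/v_e$. By (3) and (9),

$$\mathbb E\|\widehat Py-Py\|^2\le\frac{2\kappa}s\sum_e\frac{y_e^2}{v_e}\sum_aw_a|\Pi_{ae}|v_a=\frac{2\kappa}s\sum_e w_ey_e^2\frac{(|\Pi|v)_e}{v_e}\le\frac{4\kappa^2}s\|y\|^2.\qquad\square$$

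The vector $\widehat Py$ need not satisfy (1). To obtain a repair, we sample the last projection by columns.

**Lemma 4.** *For every integer $s\ge1$, there is a random matrix $\widetilde P$ such that*

*(a) $\widetilde Py$ is a circulation for every $y$ and every outcome;*

*(b) $\|\widetilde Py-Py\|_*\le\|y\|/\sqrt s$ for every fixed $y$;*

*(c) if row $a$ has $n_a$ nonzero entries, then $\sum_aw_a\mathbb E\,n_a\le1+\kappa+s\kappa^2$.*

**Proof.** Let $\lambda=|\Pi|\mathbf 1$, where $\mathbf 1$ is the all-ones vector, and let $s_e=\lceil s\lambda_e\rceil$. For each arc $e$, draw $s_e$ electrical paths, all independently. Column $e$ of $\widetilde P$ is the unit flow on $e$ minus the average of these paths. Every column is a circulation, which proves (a). Also, $\mathbb E\widetilde P=P$.

By (3), the expected squared norm of an electrical path of $e$ is $\sum_aw_a|\Pi_{ae}|=w_e\lambda_e$. Independence gives

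$$\mathbb E\|\widetilde Py-Py\|^2\le\sum_e y_e^2\,\frac{w_e\lambda_e}{s_e}\le\frac{\|y\|^2}s.$$

Finally, counting the paths through $a$ gives

$$\mathbb E\,n_a\le1+\sum_e|\Pi_{ae}|(1+s\lambda_e).\tag{10}$$

The weighted average of the right side is $1+\langle\mathbf 1,|\Pi|\mathbf 1\rangle+s\langle\mathbf 1,|\Pi|^2\mathbf 1\rangle$. Since $\|\mathbf 1\|=1$, Theorem 1 proves (c). □

**Theorem 5.** *Let $U=1$ and $k\ge2$, and let the costs be admissible. A randomized nonadaptive algorithm defines a circulation $\tilde x$ and computes a number $R$ such that, with probability at least $9/10$,*

$$|R-2f(\tilde x)|\le\frac1{k^2}\qquad\text{and}\qquad 2f(\tilde x)\le2f(x^*)+\frac{4\|x^*\|^2+1}{k^2}$$

*for every circulation $x^*$. Computing $R$ takes $(k\log n)^{O(k)}$ reads. The expected number of reads for computing $\tilde x_a$, averaged over $a$ with weights $w_a$, satisfies the same bound.*

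**Proof.** Let $s=\lceil(400\kappa k^7)^2\rceil$. Draw $P_1,\dots,P_{k+1}$ by Lemma 3 and $\widetilde P$ by Lemma 4, all independently. Then (5) holds. Define

$$\hat x=P_{k+1}X_k,\qquad\tilde x=\widetilde PX_k.$$

By Lemmas 2–4, each of $D$, $\|\hat x-PX_k\|$ and $\|\tilde x-PX_k\|$ has second moment at most $\zeta^2$. With probability at least $97/100$, all three are at most $10\zeta$. Assume that this happens.

Let $M\le1$ be the minimum of $\rho(x^*)^2+4\|x^*\|^2/k^2$ over all circulations. By Lemma 2, both $\rho(\hat x)$ and $\rho(\tilde x)$ are at most $\sqrt M+20\zeta\le2$. They differ by at most $20\zeta$. Therefore

$$2f(\tilde x)\le M+60\zeta,\qquad|2f(\hat x)-2f(\tilde x)|\le80\zeta.\tag{11}$$

We now estimate $f(\hat x)$. Let $c_t$ be the least number with $|X_t|,|Z_t|\le c_tv$. By (4), (9) and Lemma 3(b),

$$c_t\le c_{t-1}+\tfrac k2(1+3\kappa c_{t-1}).$$

Thus $1+c_t\le(3k\kappa)^t$. With $H=(3k\kappa)^{k+1}$, we have $2f_e(\hat x_e)\le H^2v_e^2$ for every arc and every outcome.

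Choose an arc $e$ with probability $w_ev_e^2/\|v\|^2$. Given $\hat x$, the number $2f_e(\hat x_e)\|v\|^2/v_e^2$ has mean $2f(\hat x)$ and lies in $[0,4H^2]$. Let $R$ be the average of $O(H^4/\zeta^2)$ independent samples. By Chebyshev's inequality, $|R-2f(\hat x)|\le20\zeta$ with probability at least $99/100$. Since $100\zeta=1/k^2$, this and (11) prove both inequalities.

The values of $X_t$ and $Z_t$ at an arc depend on the cost of that arc and on the values of $X_{t-1}$ and $Z_{t-1}$ at no more than $s+1$ arcs. Hence they take at most $(s+2)^t$ reads. Computing $R$ takes

$$O(H^4/\zeta^2)\,(s+2)^{k+1}=(k\log n)^{O(k)}$$

reads. Computing $\tilde x_a$ takes at most $n_a(s+2)^k$ reads, and Lemma 4(c) applies. None of the random choices depends on the costs, so the algorithm is nonadaptive. □

For fixed $k$, the matrix $\Pi$, the vector $v$ and all random choices can be prepared with polynomially many operations, before any arc is read. For the costs used below, computing $R$ then takes $(k\log n)^{O(k)}$ arithmetic operations.

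**Theorem 6.** *Let the graph, the prices and the numbers $U_e$ be known. Let $0<\varepsilon\le1/2$ and $\beta\ge1$. In each part below, a randomized nonadaptive algorithm defines a circulation $\tilde x$ and computes an estimate, and it succeeds with probability at least $9/10$.*

*(a) With $(\varepsilon^{-1}\log n)^{O(1/\sqrt\varepsilon)}$ reads, the estimate is within $\varepsilon U^2$ of $\mathrm{OPT}_2$, and $C_2(\tilde x)\le\mathrm{OPT}_2+\varepsilon U^2$.*

*(b) With $(\beta\varepsilon^{-1}\log n)^{O(\beta/\varepsilon)}$ reads, the estimate is within $\varepsilon U$ of $C_1(\tilde x)$, and $C_1(\tilde x)\le C_1(x^*)+\varepsilon U$ for every circulation $x^*$ with $\|x^*\|\le\beta U$.*

*The same bounds hold for the expected number of reads for $\tilde x_a$, averaged over $a$ with weights $w_a$.*

**Proof.** Assume $U=1$.

(a) The functions $f_e=\nu_e^2/2$ are admissible, and $2f=C_2$. A minimizer $x^*$ satisfies $|x_e^*|\le U_e+\nu_e(x_e^*)$, so $\|x^*\|\le1+\sqrt{\mathrm{OPT}_2}\le2$. Theorem 5 gives

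$$\mathrm{OPT}_2\le C_2(\tilde x)\le\mathrm{OPT}_2+17/k^2,\qquad |R-\mathrm{OPT}_2|\le18/k^2.$$

Take $k=\lceil\sqrt{18/\varepsilon}\,\rceil$.

(b) Let $f_e=\nu_e^2/2$ where $\nu_e\le\varepsilon$, and $f_e=\varepsilon\nu_e-\varepsilon^2/2$ elsewhere. Its derivative is that of $\nu_e^2/2$, truncated to $[-\varepsilon,\varepsilon]$. These functions are admissible, and

$$C_1(x)-\varepsilon/2\le f(x)/\varepsilon\le C_1(x).$$

Take $k=\lceil3\beta/\varepsilon\rceil$. Theorem 5 gives

$$C_1(\tilde x)\le C_1(x^*)+\frac\varepsilon2+\frac{4\beta^2+1}{2\varepsilon k^2}\le C_1(x^*)+\varepsilon.$$

The estimate $R/(2\varepsilon)$ differs from $C_1(\tilde x)$ by at most $\varepsilon/2+1/(2\varepsilon k^2)\le\varepsilon$. □

The comparison in (b) includes every repair that keeps the bounds of each arc $e$ within $[-\beta U_e,\beta U_e]$.

**Corollary 7.** *In the same model, $(\varepsilon^{-1}\log n)^{O(1/\varepsilon)}$ nonadaptive reads distinguish feasible networks from networks with $\mathrm{OPT}_1\ge\varepsilon U$, with probability at least $9/10$.*

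**Proof.** Apply Theorem 6(b) with $\beta=1$ and accuracy $\varepsilon/4$. A feasible flow has norm at most $U$, so in the first case the estimate is at most $\varepsilon U/2$. In the second case it is at least $3\varepsilon U/4$. □

**Remark.** Suppose that all $U_e=1$ and that, in Theorem 6(b), we compare only with circulations satisfying $|x_e^*|\le\beta$ for all $e$. Then the bound on the expected number of reads can be made to hold at *every* arc, although we do not claim polynomial preprocessing.

For a probability vector $p$, put $w'=(w+p)/2$, and let $\lambda$ be the vector of Lemma 4 for $w'$. It is continuous in $p$. By Kakutani's fixed point theorem, some $p$ is supported on the largest coordinates of its own $\lambda$. For this $p$,

$$\max_a\lambda_a=\sum_ap_a\lambda_a\le2\sum_aw'_a\lambda_a\le2\kappa.$$

Run the algorithm with prices $w'$, the admissible costs $w_ef_e/(2w'_e)$, and twice as many phases. The objective is $f/2$, and $x^*$ still has norm at most $\beta$. Now (10) is at most $1+2\kappa+4s\kappa^2$ for every arc. See [18] for related choices of resistances in oblivious routing.

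## 5. Examples that require many reads

All examples are in the uniform case, with $U=1$ and bounds in $\{0,1\}$.

### 5.1. The exponent must grow

Fix an integer $d\ge2$, and put $r=d^2$ and $h=d^4$. The *diamond* of depth 0 is one arc. The diamond of depth $i$ has two parallel branches, each consisting of two diamonds of depth $i-1$ in series.

The subdiamonds of the diamond of depth $h$ form a tree whose leaves are the arcs. Each internal tree node has four children $(a,b)\in\{\pm1\}^2$. Here $a$ gives the branch and $b$ the position in that branch.

A *gadget of level 0* is one arc. A *gadget of level $j$* is a diamond of depth $h$ in which every arc is replaced by a *bundle* of $r$ parallel gadgets of level $j-1$. It has $L_jW_j$ arcs, where $L_j=2^{hj}$ and $W_j=(2^hr)^j$.

Every gadget has a state, *open* or *closed*. At level 0, these mean bounds $[0,1]$ and $[0,0]$. At a higher level, the states of the subgadgets are drawn as follows.

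1. Give each internal node of the tree an independent uniform sign $\sigma$.
2. Label the step from that node to its child $(a,b)$ by $\sigma a$ if the gadget is open, and by $\sigma b$ if it is closed.
3. For each leaf, let $S$ be the sum of the labels on its path from the root. Make a uniformly random set of $\phi(S)=\min\{\max\{S,0\},r\}$ gadgets in its bundle open, and the rest closed.

A *barrier* is the set of all arcs crossing a cut between the two ends of a gadget, provided that all these arcs are closed.

**Lemma 8.** *For every outcome, an open gadget of level $j$ can carry $8^{-j}W_j$ units between its ends. A closed gadget of level $j$ has at least $2^{-j}L_j$ disjoint barriers.*

**Proof.** Both claims hold at level 0. Let $F$ and $B$ be the flow value and the number of barriers guaranteed at level $j-1$. Let $\Sigma_i$ be a sum of $i$ independent uniform signs. Consider a subdiamond of depth $i$ whose path from the root has label sum $S$.

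In an open gadget, this subdiamond can carry $F2^i\,\mathbb E\phi(S+\Sigma_i)$ units. This follows by induction on $i$: two children in series have the same label sum, and the two branches have sums $S+1$ and $S-1$.

For $\xi=\Sigma_h/r$, we have $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le3$. Also, $\min\{|\xi|,1\}\ge\xi^2-\xi^4/4$. By symmetry, $\mathbb E\phi(\Sigma_h)\ge r/8$. Thus the gadget can carry $F2^hr/8$ units.

In a closed gadget, the subdiamond has at least $B2^i\Pr[S+\Sigma_i\le0]$ disjoint barriers. Indeed, numbers of barriers add in series, and barriers of parallel parts can be joined one by one. For $i=0$, a bundle with $S\le0$ contains only closed gadgets. For $i>0$, each branch has one child with sum $S+1$ and one with sum $S-1$. Since $\Pr[\Sigma_h\le0]\ge1/2$, the gadget has at least $B2^h/2$ disjoint barriers. □

**Lemma 9.** *Suppose that an adaptive randomized algorithm reads at most $q$ arcs of a gadget of level $K$. Its acceptance probabilities for an open and a closed gadget differ by at most $q(5/d)^K$.*

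**Proof.** We construct a simulator for one gadget. It answers requests for the states of distinct subgadgets, and seldom asks for its own state.

The simulator keeps two sets of signs, one for each of its possible states. Suppose that a request first visits an internal tree node and continues to child $(a,b)$. The simulator draws a uniform sign $\xi$. It gives the node the sign $\xi a$ for the open state and $\xi b$ for the closed state. In either state this is a fresh uniform sign, and in both states this step has label $\xi$.

Consider request number $i$. The paths of the first $i$ requests form a tree with at most $i-1$ branching nodes. The two labels of a visited step can differ only at such a node. Hence the two values of $S$ at the requested leaf differ by at most $2(i-1)$.

Suppose that $i'<i$ members of the requested bundle have been revealed, of which $o$ were open. The next is open with conditional probability

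$$\frac{\phi(S)-o}{r-i'}.$$

For $i<d$, the two values of this probability differ by at most $2d/(r/2)=4/d$.

The simulator compares a fresh uniform number in $[0,1]$ with both values. If the two answers agree, it returns that answer, and the history remains possible in both states. Otherwise it asks for its own state and uses that state from then on. It also asks at request number $d$, if it has not done so earlier.

For either state, the answers have exactly the required distribution. If the simulator receives $Q$ requests, the probability that it asks for its state is at most

$$\frac4d\,\mathbb EQ+\Pr[Q\ge d]\le\frac5d\,\mathbb EQ.\tag{12}$$

Replace the gadgets by independent simulators one level at a time, starting at level 1. A simulator obtains its state by a request to its parent. Each replacement preserves the distribution seen by the algorithm, since the algorithm and the lower simulators together form an adaptive strategy.

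Let $Q_j$ be the number of states requested at level $j$. Then $Q_0\le q$, and (12) gives $\mathbb EQ_j\le(5/d)\,\mathbb EQ_{j-1}$. Thus the top state is requested with probability at most $q(5/d)^K$. Until that request, the two executions are identical. □

**Theorem 10.** *Let $0<\varepsilon\le1/32$ and $K=\lfloor\log_{16}(1/(2\varepsilon))\rfloor$. There are graphs with arbitrarily large $m$, and $n\le m$, on which every algorithm that distinguishes feasibility from $\mathrm{OPT}_1\ge\varepsilon$ with probability at least $2/3$ needs*

$$q\ge\frac13\Big(\frac{\log_2m}{1875K}\Big)^{K/4}$$

*reads in the worst case. The algorithm may be adaptive and may know the graph.*

**Proof.** Take a gadget of level $K$, and put $F=8^{-K}W_K$. From its last node to its first, add $F$ internally disjoint paths of $L_K$ arcs each, with $l=u=1$. Then $m\le2L_KW_K\le2^{3hK}$.

If the gadget is open, the network is feasible by Lemma 8. Suppose it is closed, and let a circulation send $\Phi$ units through it. Every barrier has total violation at least $|\Phi|$. The added paths have total violation at least $L_K|F-\Phi|$. By Lemma 8, the sum of all violations is at least

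$$2^{-K}L_K|\Phi|+L_K|F-\Phi|\ge2^{-K}L_KF\ge16^{-K}m/2\ge\varepsilon m.$$

The algorithm must therefore distinguish the two states. Lemma 9 gives $q\ge(d/5)^K/3$. Finally, $d^4=h\ge(\log_2m)/(3K)$. □

Since $\mathrm{OPT}_2\ge\mathrm{OPT}_1^2$, the same bound holds for estimating $\mathrm{OPT}_2$ within $\varepsilon^2/3$. Thus the exponent of $\log n$ in both Theorem 6(a) and Corollary 7 must be $\Omega(\log(1/\varepsilon))$.

### 5.2. The unrestricted linear cost

The cheapest linear repair may place a very large flow on a few arcs. The next example shows that this makes its cost harder to estimate.

We use the following result of [17]. There is a constant $c>0$ such that, for infinitely many $p$, some bipartite graph with $p$ nodes on each side is the edge-disjoint union of $T\ge p^{c/\log\log p}$ induced matchings, each with at least $cp$ edges.

**Theorem 11.** *There is a constant $\varepsilon_0>0$ such that, on an infinite family of known graphs, every nonadaptive algorithm that estimates $\mathrm{OPT}_1$ within $\varepsilon_0$ with probability at least $2/3$ needs $m^{\Omega(1/\log\log m)}$ reads.*

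**Proof.** Direct the edges of the bipartite graph from left to right, with $l=u=0$. Add a hub, with $p$ parallel arcs to each left node and $p$ parallel arcs from each right node. These arcs have $l=u=1$ if the node is *active*, and $l=u=0$ otherwise. Then $2p^2\le m\le3p^2$.

Choose one of the matchings, $M$, uniformly. Nodes outside $M$ are inactive. Toss an independent fair coin for each edge of $M$, and use the coins in one of two ways.

*Case (11-1): the coin makes both ends active or both inactive.* Sending $p$ units on every active edge of $M$ repairs the network. With probability $1-o(1)$, the total change is at most $0.6\,p|M|$.

*Case (11-2): the coin selects exactly one active end.* Since $M$ is induced, no arc joins two active nodes. Each active node forces a total change of at least $p$ on its incident arcs. Hence every repair has total change at least $p|M|$.

Thus, with probability $1-o(1)$, the values of $\mathrm{OPT}_1$ in the two cases differ by at least $2c/15$. Take $\varepsilon_0=c/20$. Together with $M$, the estimate then distinguishes the cases with advantage $1/3-o(1)$.

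A set of $q$ reads reveals the activity of at most $q$ nodes, and these span at most $q^2$ edges. The set is chosen independently of $M$, so it spans an edge of $M$ with probability at most $q^2/T$. If it spans none, the answers have the same distribution in both cases, even given $M$. Therefore $q=\Omega(\sqrt T)$. □

## 6. Conclusion

Once the graph and the magnitudes of the bounds are known, polylogarithmically many bounds determine the least-squares cost of repair within $\varepsilon U^2$, for every fixed $\varepsilon$. This holds for all graphs and all prices. The same method tests feasibility and gives local access to a repair that satisfies conservation exactly.

Two questions remain open. For the least-squares cost, the best exponent of $\log n$ lies between $\Omega(\log(1/\varepsilon))$ and $O(1/\sqrt\varepsilon)$. For the unrestricted linear cost, our superpolylogarithmic lower bound covers only nonadaptive algorithms, and we do not know whether adaptivity can overcome it.
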